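# Output Consensus of Networked Systems with Undamped Nodes and Time-Varying Damping Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear mass-spring networks with balanced constant forces, in which each node has a fixed positive semidefinite damping matrix multiplied by its own time-varying gain. The gains are nonnegative and locally integrable, and otherwise arbitrary. Each gain is classified by its integral as fading, persistent or freezing. We prove that, for almost every value of a common stiffness factor, output consensus holds if and only if the network clamped at the freezing dampers has no oscillation that leaves the persistent dampers at rest. This eigenvector condition is necessary for every stiffness. It is also sufficient for every stiffness if the persistent gains satisfy a regularity condition, which covers the constant-damping theorem of Koerts, Bürger, van der Schaft and De Persis. Without regularity, the exceptional stiffness values can form a set of Hausdorff dimension one.

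## I. Introduction

Agreement of velocities or frequencies is a basic requirement in vehicle formations and power networks. When only some nodes dissipate energy, passivity does not guarantee it, because an oscillation may avoid all dampers. Koerts, Bürger, van der Schaft and De Persis [1] proved that this is the only obstruction when the damping is constant: consensus holds exactly when no eigenvector of $M^{-1}\mathbb L$ lies in the kernel of the damping matrix. Their later paper [2] uses graph colorings to characterize consensus for all constant parameter values. Related spectral tests for coupled oscillators appear in [3].

Dampers that switch, weaken or stiffen are harder to treat, even for the single oscillator $\ddot x+h(t)\dot x+\omega^2x=0$. For $h$ bounded away from zero, Smith [4] determined how fast $h$ may grow without destroying asymptotic stability. Hatvani, Krisztin and Totik [5] expressed this condition as a series and weakened the lower bound to one on local averages. For small intermittent damping, $\int h=\infty$ is not sufficient [6]. Growth conditions for coupled oscillators, modeled on the case in which all coordinates are damped, are given in [7].

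For partially damped systems, the usual hypothesis is persistent excitation [8]. Hante, Sigalotti and Tucsnak [9, Cor. 5.5] give a weaker sufficient condition for one bounded gain: its averages must be bounded below on disjoint intervals whose lengths, raised to a certain power, have infinite sum. For reciprocal first-order consensus networks no such uniformity is needed, as it matters only which weights have infinite integral [10].

Our main result, Theorem IV.7, is an exact criterion of the latter kind for the second-order networks of [1]. For almost every stiffness it needs no upper or lower bound on the gains, no dwell time, and no relation between the gains of different nodes. It also determines all steady-state motions. For regular gains it holds for every stiffness and contains the main theorem of [1].

The proof borrows three ideas. Writing damping as an average over Poisson events goes back to Kac [11]. Trapping a trajectory near a motion that the active dampers cannot see is an idea from the theory of products of projections [12]. Resonant stiffness values are controlled by the Turán–Nazarov inequality [13].

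Section II presents the model. Section III introduces energy coordinates and replaces the dampers by random resets. Section IV contains the convergence analysis and ends with the conditions on consensus.

## II. Preliminaries

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and incidence matrix $B$. Node $i$ has momentum $p_i\in\mathbb R^r$, inertia matrix $M_i\succ0$ and damping matrix $R_i\succeq0$. Edge $e$ has elongation $q_e\in\mathbb R^r$ and weight $W_e\succ0$. Let $M,R,W$ be the corresponding block diagonal matrices, and put
$$\mathbb B=B\otimes I_r,\qquad \mathbb I_r=\mathbf 1\otimes I_r,\qquad \mathbb L=\mathbb BW\mathbb B^T .$$

### A. Closed-loop system

With a stiffness factor $\kappa>0$ and a reference velocity $\beta\in\mathbb R^r$, the network is
$$\dot p=-\operatorname{diag}\big(\rho_i(t)R_i\big)(y-\mathbb I_r\beta)-\kappa\mathbb BWq+v,\qquad \dot q=\mathbb B^Ty,\qquad y=M^{-1}p. \tag{1}$$

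**Assumption.** The gains $\rho_i:[0,\infty)\to[0,\infty)$ are locally integrable. The input $v$ is constant and $\sum_iv_i=0$.

**Remark.** The model of [1], with an arbitrary constant input $v'$, is the case $\rho_i\equiv1$, $\beta=(\sum R_i)^{-1}\sum v_i'$ and $v_i=v_i'-R_i\beta$.

### B. Classification of the gains

**Definition.** A gain $\rho$ is *fading* if $\int_0^\infty\rho<\infty$. Otherwise, cut $[0,\infty)$ into intervals $I_1,I_2,\dots$ at the first times at which $\int_0^t\rho$ equals $1,2,\dots$. The gain is *freezing* if $\sum_\nu|I_\nu|^2<\infty$, and *persistent* if this series diverges.

This is the series of [5]. For example, $(1+t)^\gamma$ is fading for $\gamma<-1$, persistent for $|\gamma|\le1$, and freezing for $\gamma>1$. Let $V_p$ and $V_f$ be the sets of nodes with persistent and freezing gains.

**Definition.** A *hidden mode* is a nonzero $\eta\in\mathbb R^{rn}$ such that, for some $\mu>0$,
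$$R_i\eta_i=0\quad(i\in V_p\cup V_f),\qquad (\mathbb L\eta-\mu M\eta)_i\in\begin{cases}\operatorname{im}R_i,& i\in V_f,\\ \{0\},& i\notin V_f.\end{cases}$$

This notion does not involve $\kappa$. The following property will be used only to remove the exceptional stiffness values.

**Definition.** A gain $\rho$ is *regular* if there are $\ell_0,\Lambda>0$ such that:

- **(R1)** $[0,\infty)$ is partitioned into intervals, called cells, of lengths in $[\ell_0,2\ell_0]$, and $\rho(s)\le\Lambda\rho(t)$ whenever $s,t$ lie in the same cell;
- **(R2)** $\rho(s)\le\Lambda(1+\rho(t))$ whenever $|s-t|\le1$.

Constants, $(1+t)^\gamma$ and $e^{\gamma t}$ are regular. So is any bounded one of these multiplied by an on-off signal with a dwell time.

We say that (1) reaches *output consensus* if, for every initial state, $y(t)$ converges to a point of $\operatorname{im}\mathbb I_r$.

**Problem.** *For which gains does (1) reach output consensus, and which motions remain when it does not?*

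## III. System characteristics

### A. Shifted model

Put $\omega=\sqrt\kappa$ and $G=W^{1/2}\mathbb B^TM^{-1/2}$. Since $v\in\operatorname{im}\mathbb B=\operatorname{im}\mathbb L$, there is $\bar q\in q(0)+\operatorname{im}\mathbb B^T$ with $\kappa\mathbb BW\bar q=v$. The state
$$z=\operatorname{col}\big(M^{1/2}(y-\mathbb I_r\beta),\ \omega W^{1/2}(q-\bar q)\big)$$
ranges over $X=\mathbb R^{rn}\times\operatorname{im}G$. Let $N=\dim X$.

Choose an orthonormal eigenbasis $\hat c_j$ of the image of $M^{-1/2}RM^{-1/2}$, with eigenvalues $\lambda_j>0$ and with each $\hat c_j$ supported on one node $i(j)$. We call the indices $j$ *channels*. With $c_j=\operatorname{col}(\hat c_j,0)$ and $h_j=\lambda_j\rho_{i(j)}$, system (1) becomes
$$\dot z=\omega Az-\sum_jh_j(t)\,c_jc_j^Tz,\qquad A=\begin{pmatrix}0&-G^T\\G&0\end{pmatrix}. \tag{2}$$
Here $A$ is skew-symmetric and $c_j^TAc_{j'}=0$ for all $j,j'$. The norm $|z|$ is nonincreasing. Let $P$ and $F$ be the sets of channels at nodes of $V_p$ and $V_f$. The other channels are called fading.

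For disjoint sets of channels $S,K$, define
$$\Pi_S=I-\sum_{j\in S}c_jc_j^T,\qquad A_S=\Pi_SA\Pi_S,$$
$$\mathcal N(S,K)=\{\xi\in\Pi_SX:\ c_j^Te^{tA_S}\xi=0\text{ for all }t\text{ and all }j\in K\}.$$
The skew-symmetric matrix $A_S$ describes the undamped network with the channels in $S$ clamped, and $\mathcal N(S,K)$ is invariant under it. Write $\mathcal N=\mathcal N(F,P)$.

**Lemma III.1.** *If there is no hidden mode, the first component of every motion $e^{tA_F}\xi$ with $\xi\in\mathcal N$ is a constant in $M^{1/2}\operatorname{im}\mathbb I_r$. If $\eta$ is a hidden mode, some such motion has first component $M^{1/2}\eta\cos(\sqrt\mu\,t)$.*

*Proof.* Let $\hat\Pi=I-\sum_{j\in F}\hat c_j\hat c_j^T$. A motion $(w_1,w_2)$ in $\mathcal N$ is bounded and satisfies $\ddot w_1=-\hat\Pi G^TG\hat\Pi w_1$ and $\dot w_2=Gw_1$. Thus $w_1$ is a constant plus sinusoids. By linear independence, a coefficient $u$ of frequency $\sqrt\mu>0$ satisfies
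$$\hat c_j^Tu=0\quad(j\in F\cup P),\qquad G^TGu-\mu u\in\operatorname{span}\{\hat c_j:j\in F\}.$$
For $u\ne0$, this says exactly that $M^{-1/2}u$ is a hidden mode. If there is none, $w_1$ is constant, and boundedness of $w_2$ gives $Gw_1=0$.

Conversely, for a hidden mode take $u=M^{1/2}\eta$ and the motion $\operatorname{col}(u\cos\sqrt\mu t,\ \mu^{-1/2}Gu\sin\sqrt\mu t)$. ∎

Let $\xi\in\Pi_SX$ and $z^*(t)=e^{\omega(t-a)A_S}\xi$. Since $|z|$ is nonincreasing and $|z^*|$ is constant, differentiating $z^Tz^*$ gives, for $t\ge a$,
$$|z(t)-z^*(t)|^2\le|z(a)-\xi|^2+2\int_a^t\Big[\sum_{j\notin S}h_j\,(c_j^Tz)(c_j^Tz^*)+\omega\sum_{j\in S}(c_j^Tz)(c_j^TAz^*)\Big]. \tag{3}$$

### B. Reset model

Given locally finite sets $T_j\subset(0,\infty)$, a *reset trajectory* is a right-continuous function $\zeta$ that solves $\dot\zeta=\omega A\zeta$, except that its $c_j$-coordinate is set to zero at each time in $T_j$.

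A *gap* of channel $j$ is an interval between consecutive points of $T_j$. For an interval $J$, let $\sigma_j(J)$ be the sum of the squared lengths of the components of $J\setminus T_j$. Let $\alpha_j(J)$ be the sum of $\min(\ell,1)^2$ over the lengths $\ell$ of the gaps contained in $J$.

**Lemma III.2.** *Let the $T_j$ be independent Poisson processes with intensities $h_j$. If $\zeta(a)=z(a)$, then $z(t)=\mathbb E\,\zeta(t)$ for $t\ge a$. For $j\in F$ we have $\mathbb E\,\sigma_j([0,\infty))<\infty$. Almost surely,*
$$T_j\text{ is finite for fading }j,\qquad \sigma_j([0,\infty))<\infty\ \ (j\in F),\qquad \alpha_j([0,\infty))=\infty\ \ (j\in P). \tag{4}$$

*Proof.* We have
$$\zeta(t)=\zeta(a)+\int_a^t\omega A\zeta-\sum_j\sum_{s\in T_j\cap(a,t]}c_jc_j^T\zeta(s-).$$
The process $\zeta(s-)$ is bounded and predictable. Taking expectations therefore gives the integral form of (2) for $\mathbb E\zeta$.

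Almost surely, $T_j$ is finite for fading $j$ and infinite otherwise. For $j\in F$,
$$\mathbb E\,\sigma_j([0,\infty))=\iint e^{-|\int_s^th_j|}\,ds\,dt\le\sum_{\nu,\nu'}|I_\nu||I_{\nu'}|\,e^{-\lambda_j(|\nu-\nu'|-1)}\le C\sum_\nu|I_\nu|^2<\infty.$$
For $j\in P$, the intervals $I_\nu$ miss $T_j$ independently, each with probability $e^{-\lambda_j}$. By the three-series theorem, the squared lengths of those that miss $T_j$ have infinite sum almost surely. The same then holds for the gaps, so $\alpha_j([0,\infty))=\infty$. ∎

For a reset trajectory with $|\zeta|\le1$, write $x_j=c_j^T\zeta$ and $f_j=c_j^TA\zeta$. Put
$$D(s)=\sum_j\ \sum_{t\in T_j,\ t\ge s}x_j(t-)^2 .$$
This is the loss of $|\zeta|^2$ from time $s$ on, so $D\le1$ and $D(s)\to0$. From now on, constants $C$ are uniform for $\omega$ in compact subsets of $(0,\infty)$.

**Lemma III.3.** *The functions $f_j$ are $C$-Lipschitz. For $t\ge s$ and every interval $J$,*
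$$|\zeta(t)-\zeta(s)|\le C\big(t-s+\sqrt{D(s)}\big), \tag{5}$$
$$\int_J|x_j|\le C\big(\sigma_j(J)+\sqrt{\sigma_j(J)}\big). \tag{6}$$
*If $\xi\in\mathcal N(S,K)$, $|\xi|\le1$, and only channels in $S\cup K$ are reset in $(a,t]$, then*
$$|\zeta(t)-e^{\omega(t-a)A_S}\xi|^2\le|\zeta(a)-\xi|^2+C\sum_{j\in S}\int_a^t|x_j|. \tag{7}$$

*Proof.* The part of $\zeta$ orthogonal to all $c_j$ has no jumps and is Lipschitz. The functions $f_j$ depend only on this part.

Off $T_j$ we have $\dot x_j=\omega f_j$, and $x_j=0$ on $T_j$. If $T_j$ meets $(s,t]$, then $|x_j(s)|\le\sqrt{D(s)}+C(t-s)$ and $|x_j(t)|\le C(t-s)$. This proves (5).

A component of $J\setminus T_j$ of length $\ell$ contributes at most $C\ell^2$ to (6), except for the first, which contributes at most $\ell$.

For (7), let $z^*=e^{\omega(t-a)A_S}\xi$. It is orthogonal to $c_j$ for $j\in S\cup K$, so the resets do not change $\zeta^Tz^*$. Between resets, this product has derivative $-\omega\sum_{j\in S}x_j\,c_j^TAz^*$. Conclude as in (3). ∎

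**Lemma III.4.** *For each $\omega$ there is a function $\Theta$, with $\Theta(a)\to0$ as $a\to\infty$, such that every solution of (2) with $|z(a)|\le1$ satisfies $\sum_{j\in F}\int_a^\infty|c_j^Tz|\le\Theta(a)$ and*
$$\sup_{t\ge a}|z(t)-e^{\omega(t-a)A_F}\xi|^2\le|z(a)-\xi|^2+\Theta(a)\qquad(\xi\in\mathcal N,\ |\xi|\le1). \tag{8}$$

*Proof.* For $j\in F$, dominated convergence gives $\mathbb E\,\sigma_j([a,\infty))\to0$. The first bound follows from $z=\mathbb E\zeta$ and (6). In (3) with $S=F$, the terms with $j\in P$ vanish, and each fading channel contributes at most $2\int_a^\infty h_j$. This gives (8). ∎

## IV. Steady-state behavior

By (8), it suffices to show that each solution comes arbitrarily close to $\mathcal N$ at arbitrarily late times. We do this first for reset trajectories and almost every $\omega$, and then for regular gains and every $\omega$.

### A. Behavior under arbitrary gains

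Fix sets $T_j$ satisfying (4), a unit vector $\zeta(0)$, and a compact interval $\Omega\subset(0,\infty)$. We regard $\zeta$ as a function of $\omega\in\Omega$. Convergence in measure refers to Lebesgue measure on $\Omega$.

**Definition.** A *window* is a sequence of compact intervals $J_k=[a_k,b_k]$, independent of $\omega$, with $a_k\to\infty$.

- Channel $j$ is *idle* on the window if $T_j$ misses every $(a_k,b_k)$. It is *locked* if $\sigma_j(J_k)\to0$.
- The window is *simple of type $S$* if the channels in $S$ are locked and
$$\sup_{t\in J_k}|\zeta(t)-e^{\omega(t-a_k)A_S}\zeta(a_k)|\to0\quad\text{in measure.}$$
- The window is *$S$-tame* if, along a subsequence, it is a concatenation of a fixed finite number of simple windows whose types contain $S$.

Being idle, locked or simple of type $S$ passes to subwindows. We extract subsequences without relabeling.

We will use one estimate twice. Suppose that $S\subset S(t)\subset S\cup K$, and that $w$ is Lipschitz with $w(t)\in\Pi_{S(t)}X$ and $\dot w=\Pi_{S(t)}Aw$ almost everywhere. Put
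$$w^0=e^{tA_S}w(0),\qquad\varphi=(c_j^TAw)_{j\in K},\qquad\varphi^0=(c_j^TAw^0)_{j\in K}.$$
Then $\dot w=A_Sw-\sum_{j\in S(t)\setminus S}c_j\varphi_j$, and variation of constants gives
$$|w(t)-w^0(t)|+|\varphi(t)-\varphi^0(t)|\le C\int_0^t|\varphi|. \tag{9}$$

**Lemma IV.1.** *A window of bounded length on which the channels in $S$ are locked is $S$-tame.*

*Proof.* We may assume that $b_k-a_k\to b$. If $b=0$, the window is simple of type $S$ by (5). Otherwise, again by (5), we may take $b_k=a_k+b$.

Along a subsequence, the functions $t\mapsto\min(1,\operatorname{dist}(a_k+t,T_j))$ converge uniformly on $[0,b]$. Let $Z_j$ be the zero set of the limit, and let $S(t)=\{j:t\in Z_j\}$. Then $S(t)\supset S$.

Fix $\omega$. By (5), every subsequence of $\zeta(a_k+\cdot)$ has a further subsequence converging uniformly to a Lipschitz function $w$. The coordinate $c_j^Tw$ has derivative $\omega c_j^TAw$ off $Z_j$. It vanishes on $Z_j$, so its derivative vanishes almost everywhere there. Hence $w(t)\in\Pi_{S(t)}X$ and $\dot w=\omega\Pi_{S(t)}Aw$ almost everywhere.

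For $t_0<b$, choose $t_1>t_0$ so that every channel is of one of three kinds:

1. $Z_j$ misses $(t_0,t_1]$;
2. $Z_j$ contains $[t_0,t_1]$;
3. both $Z_j$ and its complement accumulate at $t_0$ from the right.

Let $S'$ and $K'$ consist of the channels of the second and third kinds. Apply (9) to $S',K'$, with time shifted to $t_0$ and rescaled by $\omega$. For $j\in K'$, Rolle's theorem on the components of the complement of $Z_j$ shows that $\varphi_j$ has zeros accumulating at $t_0$ from the right.

Suppose that the analytic function $\varphi^0$ is not identically zero. Let $(t-t_0)^mu$, with $u\neq0$, be its leading term. By (9) and Gronwall's inequality,
$$\varphi(t)=(t-t_0)^mu+O((t-t_0)^{m+1}).$$
A coordinate with $u_j\neq0$ then has no zeros just to the right of $t_0$, a contradiction. So $\varphi^0=0$, and (9) gives $\varphi=0$. Thus $\dot w=\omega A_{S'}w$ on $[t_0,t_1]$.

The same argument applies to the left of $t_0$, with $-A$ in place of $A$. These one-sided neighborhoods and their sets $S'$ depend only on the $Z_j$, not on $\omega$ or $w$. By compactness, $[0,b]$ has a finite partition into intervals, each contained in one such neighborhood. On each of them the channels in $S'$ are locked, and every limit $w$ follows $\omega A_{S'}$. The corresponding windows are therefore simple. ∎

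To treat long windows we use the Turán–Nazarov inequality [13]. It states that, if $g$ is a linear combination of $m$ functions $e^{i\nu\omega}$ with real $\nu$, and $Y$ is a subset of positive measure of an interval $I$, then
$$\sup_I|g|\le(C_0|I|/|Y|)^{m-1}\sup_Y|g|,$$
where $C_0$ is an absolute constant.

**Lemma IV.2.** *Let $\Delta(\tau)=\sum_\lambda d_\lambda e^{i\lambda^T\tau}$ be a finite sum over $\lambda\in\mathbb R^L$. Suppose that $\omega\mapsto\Delta(\omega\tau)$ is not identically zero for any $\tau\in(0,\infty)^L$. If $\tau^k\in[c,\infty)^L$ with $c>0$, then along a subsequence*
$$\lim_{\varepsilon\to0}\ \limsup_k\big|\{\omega\in\Omega:|\Delta(\omega\tau^k)|<\varepsilon\}\big|=0 .$$

*Proof.* Arrange that each sequence $(\lambda-\lambda')^T\tau^k$ either tends to zero or is bounded away from zero. The first alternative defines an equivalence relation on the $\lambda$.

A linear image of the polyhedron $[c,\infty)^L$ is closed. Hence some $\tau^*\in[c,\infty)^L$ satisfies $(\lambda-\lambda')^T\tau^*=0$ for all equivalent pairs. Since $\Delta(\omega\tau^*)\not\equiv0$, the coefficients $d_\lambda$ have a nonzero sum $d$ over some class.

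Grouping the terms by classes gives $\Delta(\omega\tau^k)=g_k(\omega)+o(1)$ uniformly on $\Omega$. Here $g_k$ has a fixed number of terms, fixed coefficients including $d$, and uniformly separated frequencies. Average $g_k$ against the exponential belonging to $d$ over a sufficiently long fixed interval $I\supset\Omega$. This gives $\sup_I|g_k|\ge|d|/2$. Now apply the Turán–Nazarov inequality to $Y=\{\omega\in\Omega:|g_k|<2\varepsilon\}$. ∎

Given a window, put
$$\bar D_k=\int_\Omega D(a_k)\,d\omega,\qquad\theta_k=\bar D_k^{1/2}+1/a_k .$$
Then $\theta_k\to0$ and $\bar D_k/\theta_k\to0$.

A *$K$-round* starting at time $s$ ends at the first time $s'\ge s+1$ such that $\alpha_j([s,s'])\ge\theta_k$ for all $j\in K$. If there is no such time, it does not end. The first round starts at $a_k$, and each later round starts where the previous one ends. The rounds do not depend on $\omega$.

**Lemma IV.3.** *Let $S,K$ be disjoint. Consider an $S$-tame window that consists of $2N$ complete $K$-rounds, and on which the channels outside $S\cup K$ are idle. Then, along a subsequence, $\operatorname{dist}(\zeta(a_k),\mathcal N(S,K))\to0$ in measure.*

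*Proof. Step 1: selection of gaps.* For each $j\in K$ and each of the $N$ odd-numbered rounds, select a gap $(s,s')$ of channel $j$ in that round with
$$\int_\Omega x_j(s'-)^2\,d\omega\le(\bar D_k/\theta_k)\min(s'-s,1)^2 .$$
Such a gap exists: over all gaps in the round, the left sides sum to at most $\bar D_k$ and the right sides to at least $\bar D_k$.

Along a subsequence, each selected gap is either *short*, with length tending to zero, or *long*, with length bounded below. In both cases $x_j(s)=x_j(s')=0$. For a short gap, the identity $x_j(s'-)=\omega\int_s^{s'}f_j$ and the Lipschitz bound on $f_j$ also give $f_j(s)\to0$ in measure.

*Step 2: a finite system of constraints.* Refine the decomposition into simple windows by cutting at the endpoints of all selected gaps. Along a subsequence, the order of the cuts is fixed, and the length of each piece either tends to zero or is at least some $c>0$. By (5), pieces of the first kind change $\zeta$ by $o(1)$, and we discard them.

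Let the remaining pieces have lengths $\tau^k_1,\dots,\tau^k_L$ and types $S_1,\dots,S_L$. An idle channel cannot be locked on such a piece. Hence $S\subset S_l\subset S\cup K$, and $j\notin S_l$ if piece $l$ lies in a selected gap of $j$. Every long gap contains a remaining piece. Any two selected gaps of one channel are separated by a remaining piece, since an even-numbered round lies between them.

Put $U_0=I$ and $U_l(\tau)=e^{\tau_lA_{S_l}}\cdots e^{\tau_1A_{S_1}}$. The *index* of a cut is the number of remaining pieces to its left. At a cut of index $l$, the difference between $\zeta$ and $U_l(\omega\tau^k)\zeta(a_k)$ tends to zero in measure. Let $O(\tau)$ be the linear map on $X$ with the following rows:

- $c_j^TU_{l-1}(\tau)$, for $1\le l\le L$ and $j\in S_l$;
- $c_j^TU_l(\tau)$, if a selected gap of $j$ has an endpoint of index $l$;
- $c_j^TAU_l(\tau)$, if a short selected gap of $j$ has index $l$.

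If $j\in S_l$, channel $j$ is reset within time $o(1)$ of the start of piece $l$. Together with (5) and Step 1, this gives
$$O(\omega\tau^k)\zeta(a_k)\to0\quad\text{in measure.} \tag{10}$$
On $\mathcal N(S,K)$ we have $c_j^TA=c_j^TA_S=0$ for $j\in K$, so $A_{S_l}=A_S$ there. Consequently $\mathcal N(S,K)\subset\ker O(\tau)$ for all $\tau$.

*Step 3: for each $\tau\in(0,\infty)^L$, we have $\ker O(\varepsilon\tau)=\mathcal N(S,K)$ for small $\varepsilon>0$.* Take $\xi\in\ker O(\varepsilon\tau)$. Let $w$ start at $\xi$ and follow $A_{S_1},\dots,A_{S_L}$ for the durations $\varepsilon\tau_1,\dots,\varepsilon\tau_L$. Let $\delta=\varepsilon\sum_l\tau_l$ be the total time.

By the first group of rows, $w\in\Pi_{S_l}X$ on piece $l$. Thus (9) applies. In the supremum norm on $[0,\delta]$, it gives for small $\delta$
$$\|\varphi-\varphi^0\|\le C\delta\|\varphi^0\|. \tag{11}$$
Each selected gap of $j\in K$ yields a zero of $\varphi_j$. For a short gap this is a row of $O$. For a long gap it follows from Rolle's theorem, since $c_j^Tw$ vanishes at both ends and has derivative $\varphi_j$ in between. So $\varphi_j$ has $N$ zeros at mutual distances at least $\varepsilon\min_l\tau_l$.

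By the Cayley–Hamilton theorem, $\varphi^0_j$ solves a fixed linear differential equation of order $N$. Rescale $[0,\delta]$ to $[0,1]$ and let $\delta\to0$. The fundamental solutions then converge uniformly to $t^m/m!$, $0\le m<N$, while the $N$ zeros stay uniformly separated. Invertibility of the Vandermonde matrix shows that $\|\varphi_j^0\|$ is at most $C_\tau$ times the largest value of $|\varphi_j^0|$ at those zeros.

By (11), it follows that $\|\varphi^0\|\le C'_\tau\delta\|\varphi^0\|$, with $C'_\tau$ independent of $\xi$. For small $\varepsilon$ we get $\varphi^0=\varphi=0$, and then $w=w^0$ by (9). For $j\in K$, the analytic function $c_j^Tw^0$ has derivative $\varphi^0_j=0$ and vanishes at a cut, so it vanishes identically. Hence $\xi\in\mathcal N(S,K)$.

*Step 4: conclusion.* Let $Q$ be the orthogonal projection onto $\mathcal N(S,K)$, and let $\Delta(\tau)=\det(O(\tau)^TO(\tau)+Q)$. Since the $A_{S_l}$ are skew-symmetric, $\Delta$ has the form required in Lemma IV.2. Step 3 verifies the hypothesis of that lemma. As $O$ is uniformly bounded,
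$$\Delta(\tau)\operatorname{dist}(\xi,\mathcal N(S,K))^2\le C|O(\tau)\xi|^2 .$$
The claim follows from (10) and Lemma IV.2. ∎

**Lemma IV.4.** *Let $S,K$ be disjoint. A window on which the channels in $S$ are locked and those outside $S\cup K$ are idle is $S$-tame.*

*Proof.* We use induction on $|K|$, for all $S$ and all windows at once. First we show that the intersection $[s,s']$ of $J_k$ with any one of the first $2N$ rounds is $S$-tame.

If its length is at most one along a subsequence, Lemma IV.1 applies. This is always the case for $K=\emptyset$.

Otherwise, by the definition of a round, some $j\in K$ satisfies $\alpha_j([s,t])<\theta_k$ for all $t<s'$. We may take $j$ independent of $k$. If $T_j$ misses $(s,s')$ along a subsequence, use the induction hypothesis for $(S,K\setminus\{j\})$. If not, cut $[s,s']$ at the first and last points of $T_j\cap(s,s')$. Channel $j$ is idle on the two outer parts. It is locked on the middle part, where $\sigma_j=\alpha_j<\theta_k$ once $\theta_k<1$. Apply the induction hypothesis for $(S,K\setminus\{j\})$ to the outer parts, and for $(S\cup\{j\},K\setminus\{j\})$ to the middle part.

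If the first $2N$ rounds cover $J_k$ along a subsequence, we are done. Otherwise they are complete and their union is $S$-tame. Lemma IV.3 gives $\operatorname{dist}(\zeta(a_k),\mathcal N(S,K))\to0$ in measure. Apply (6) and (7), with $\xi$ the projection of $\zeta(a_k)$ onto $\mathcal N(S,K)$, and use (5) for a possible reset at $b_k$. This shows that the whole window is simple of type $S$. ∎

**Proposition IV.5.** *For almost every $\omega>0$, all solutions of (2) satisfy $\operatorname{dist}(z(t),\mathcal N)\to0$.*

*Proof.* Let $J_k$ consist of the first $2N$ $P$-rounds starting at $a_k=k$. By (4), these rounds end, the channels in $F$ are locked, and the fading channels are idle for large $k$. Lemmas IV.4 and IV.3 give $\operatorname{dist}(\zeta(a_k),\mathcal N)\to0$ in measure along a subsequence, hence almost everywhere along a further one. By (6) and (7), $\operatorname{dist}(\zeta(t),\mathcal N)\to0$ for almost every $\omega\in\Omega$.

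Now let the $T_j$ be the Poisson processes of Lemma III.2. By Fubini's theorem, for almost every $\omega$ this convergence holds almost surely. Then
$$\operatorname{dist}(z(t),\mathcal N)\le\mathbb E\operatorname{dist}(\zeta(t),\mathcal N)\to0 .$$
Apply this to a basis of initial states and to countably many intervals $\Omega$ covering $(0,\infty)$. ∎

### B. Behavior under regular gains

**Proposition IV.6.** *If all persistent gains are regular, then for every $\omega>0$ every solution of (2) has a limit point in $\mathcal N$.*

*Proof.* Fix $\omega$ and assume $|z|\le1$. In this proof, $x_j=c_j^Tz$, $f_j=c_j^TAz$ and $D(t)=\int_t^\infty\sum_jh_jx_j^2$.

By the energy balance and Lemma III.4, the function $\sum_jh_jx_j^2+\sum_{j\in F}|x_j|$ is integrable. Choose $t_k\to\infty$ along which it tends to zero. Arrange also that $z(t_k)\to\xi$, and that each $h_j(t_k)$ is bounded or tends to infinity. Let
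$$S=F\cup\{j\in P:h_j(t_k)\to\infty\}.$$
Then $\xi\in\Pi_SX$. Put $z^*=e^{\omega(t-t_k)A_S}\xi$, $x_j^*=c_j^Tz^*$ and $f_j^*=c_j^TAz^*$, and define
$$P_1=\{j\in P\setminus S:x_j^*\not\equiv0\},\qquad P_2=\{j\in P\cap S:f_j^*\not\equiv0\}.$$
These sets do not depend on $k$. If both are empty, then $\dot z^*=\omega A_Fz^*$ and $x_j^*\equiv0$ for $j\in F\cup P$, so $\xi\in\mathcal N$. We show that they are empty.

Let $g_j=h_j$ for $j\in P_1$ and $g_j=1/h_j$ for $j\in P_2$. By (3), Lemma III.4 and the Cauchy–Schwarz inequality, uniformly in $t\ge t_k$,
$$|z(t)-z^*(t)|^2\le o(1)+C\sqrt{D(t_k)}\sum_{j\in P_1\cup P_2}\Big(\int_{t_k}^tg_j\Big)^{1/2}. \tag{12}$$

We claim that there is $\varepsilon>0$, independent of $k$, with the following property. If $j\in P_1\cup P_2$ and $|z-z^*|\le\varepsilon$ on a cell $I\subset[t_k,\infty)$ of channel $j$, then
$$\sup_Ig_j\le C\int_Ih_jx_j^2 . \tag{13}$$
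The translates of a nonzero trigonometric polynomial lie in a finite-dimensional space and are bounded away from zero in every norm on that space. We use this in both cases.

- For $j\in P_1$, it bounds $\int_I(x_j^*)^2$ below. For small $\varepsilon$, $\int_Ix_j^2$ is then bounded below too, and (R1) gives (13).
- For $j\in P_2$, it gives a subinterval $I'\subset I$ with $|\int_{I'}f_j^*|$ bounded below. Since $h_jx_j=\omega f_j-\dot x_j$ and $x_j^*=0$, we have $\int_{I'}h_jx_j=\omega\int_{I'}f_j^*+O(\varepsilon)$. So $\int_I(h_jx_j)^2$ is bounded below, and (R1) again gives (13).

Take $k$ large, and suppose that $|z-z^*|$ first reaches $\varepsilon$ at a time $t'>t_k$. By (13), the cells contained in $[t_k,t']$ contribute at most $CD(t_k)$ to $\int_{t_k}^{t'}g_j$.

At most two incomplete cells remain. Each of their points lies within $4\ell_0$ of $t_k$ or of a complete cell. At $t_k$ and on the complete cells, $h_j$ is bounded if $j\in P_1$, and tends to infinity with $k$ if $j\in P_2$. By (R2), $g_j$ is therefore bounded on the incomplete cells, uniformly for large $k$. Now (12) gives $\varepsilon^2\le o(1)$, which is impossible.

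Hence, for large $k$, (13) holds on all cells in $[t_k,\infty)$, and $g_j$ is integrable at infinity. For $j\in P_1$, this makes the gain fading. For $j\in P_2$, it makes the gain freezing, because
$$|I_\nu|^2\le\int_{I_\nu}\rho\,\int_{I_\nu}\rho^{-1}=\int_{I_\nu}\rho^{-1}.$$
Both contradict $j\in P$. ∎

### C. Conditions on output consensus

**Theorem IV.7.** *Fix $\mathcal G$, $M$, $W$, $R$ and nonnegative locally integrable gains $\rho_i$. There is a set $\mathcal E\subset(0,\infty)$ of Lebesgue measure zero such that, for every $\kappa\notin\mathcal E$, the following are equivalent:*

*(i) System (1) reaches output consensus.*

*(ii) There is no hidden mode.*

*Moreover:*

*(a) If all persistent gains are regular, one can take $\mathcal E=\emptyset$.*

*(b) Statement (i) implies (ii) for every $\kappa>0$.*

*(c) For $\kappa\notin\mathcal E$, every solution of (2) satisfies $z(t)-e^{\omega tA_F}\xi\to0$ for some $\xi\in\mathcal N$, and every $\xi\in\mathcal N$ occurs.*

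*Proof.* Let $\mathcal E$ be the set of $\kappa=\omega^2$ for which some solution of (2) has no limit point in $\mathcal N$. It has measure zero by Proposition IV.5, and Proposition IV.6 gives (a).

Let $\kappa\notin\mathcal E$ and $|z|\le1$. Applying (8) at late times at which $z$ is close to $\mathcal N$ shows that $e^{-\omega tA_F}z(t)$ is Cauchy, with limit in $\mathcal N$. Next, fix $a$ with $\Theta(a)<1$. Consider the linear map of $\mathcal N$ that sends $\xi$ to $\lim_{t\to\infty} e^{-\omega(t-a)A_F}z(t)$, where $z(a)=\xi$. By (8), its distance from the identity is less than one, so it is onto. Solutions of (2) extend backwards to time zero, and (c) follows. By (c) and Lemma III.1, (ii) implies (i).

Finally, let $\kappa>0$ be arbitrary and suppose that a hidden mode exists. Take the corresponding motion from Lemma III.1, normalized to have unit initial state $\xi$. Choose $a$ with $\Theta(a)<1/4$. By (8), the first component of the solution with $z(a)=\xi$ stays within $1/2$ of a sinusoid of amplitude one. Thus $y$ does not converge, which proves (b). ∎

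**Remark.** For $\rho_i\equiv1$, all gains are regular and persistent. Condition (ii) then says that no eigenvector of $M^{-1}\mathbb L$ with positive eigenvalue lies in $\ker R$. This is the criterion of [1], where the presence of a node with $R_i\succ0$ excludes the eigenvalue zero.

The zero forcing condition of [2] also extends. A set of black nodes is *zero forcing* if all nodes become black under the following rule: a black node with exactly one non-black neighbor turns that neighbor black.

**Corollary IV.8.** *Suppose that $R_i\succ0$ on $V_p\cup V_f$, and that $V_p$ is zero forcing in $\mathcal G-V_f$. Then, for all $M$ and $W$, output consensus holds for almost every $\kappa$. It holds for every $\kappa$ if the persistent gains are regular.*

*Proof.* A hidden mode $\eta$ vanishes on $V_p\cup V_f$. If it vanishes at $i\notin V_f$ and at all neighbors of $i$ except $i'$, then row $i$ of its equation gives $W_{\{i,i'\}}\eta_{i'}=0$. Following the forcing steps gives $\eta=0$. ∎

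**Example.** Take the path $1-2-3$ with $r=1$, unit masses and weights, $R_1=R_2=1$, $R_3=0$ and $\rho_i=(1+t)^{\gamma_i}$. For every $\kappa$, consensus holds exactly when
$$\big(|\gamma_1|\le1\text{ and }\gamma_2\le1\big)\quad\text{or}\quad\big(\gamma_1>1\text{ and }|\gamma_2|\le1\big).$$
Sufficiency is Corollary IV.8. If $\gamma_2>1$, then $(0,0,1)$ is a hidden mode. If $\gamma_1<-1$, then $(1,0,-1)$ is one. If $\gamma_1>1$ and $\gamma_2<-1$, every mode of the path clamped at node 1 is hidden. In particular, adding a damper can destroy consensus, which cannot happen with constant gains.

The exceptional set cannot be omitted, and its Hausdorff dimension cannot be bounded below one.

**Proposition IV.9.** *Fix $\mathcal G$, $M$, $W$ and $R\succ0$. There is a persistent gain $\rho$ with values in $\{0,1\}$ such that, with $\rho_i=\rho$ at every node, there is no hidden mode, yet consensus fails for a set of $\kappa$ of Hausdorff dimension one.*

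*Proof.* Choose a unit vector $u$ with $G^TGu=\mu u$ and $\mu>0$. Let $\rho$ be the indicator of $\bigcup_k[t_k,t_k+1/k]$, where $t_k=\pi2^{k^2}/\sqrt\mu$. This gain is bounded and not integrable, hence persistent. Since $R\succ0$, there is no hidden mode.

Let $z^*$ solve $\dot z^*=\omega Az^*$ with first component $u\sin(\omega\sqrt\mu\,t)$. For any solution $z$ of (2),
$$\frac{d}{dt}|z-z^*|^2=-2\sum_jh_j\,(c_j^Tz)\,c_j^T(z-z^*)\le\frac12\sum_jh_j(c_j^Tz^*)^2 .$$
Suppose that $\operatorname{dist}(2^{k^2}\omega,\mathbb Z)\le1/k$ for all large $k$. Then pulse $k$ contributes $O(k^{-3})$ to the integral of the right side. A solution that equals $z^*$ at a sufficiently late time stays within $1/2$ of it, so consensus fails.

These $\omega$ include a Cantor set whose level-$k$ intervals have centers in $2^{-k^2}\mathbb Z$ and radius $2^{-k^2}/k$. For large $k$, each interval of level $k-1$ contains at least $m_k=\lfloor4^k/(2k)\rfloor$ intervals of level $k$, separated by at least $\varepsilon_k=2^{-k^2-1}$. By [14, Example 4.6], such a set has dimension at least
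$$\liminf_k\frac{\log(m_1\cdots m_{k-1})}{-\log(m_k\varepsilon_k)}=1 .$$
The map $\omega\mapsto\omega^2$ preserves Hausdorff dimension on $(0,\infty)$. ∎

## V. Conclusion

The eigenvector test of [1] extends from constant damping to arbitrary nonnegative locally integrable gains. Fading dampers are removed, freezing dampers become clamps, and the persistent dampers must see every remaining oscillation. The test is exact for almost every stiffness, and for every stiffness when the persistent gains are regular (Theorem IV.7). For irregular gains, resonances can produce an exceptional set of full Hausdorff dimension (Proposition IV.9). Our argument does not decide whether a prescribed stiffness lies in that set, and it gives no convergence rate. Nonlinear springs and damping directions that rotate in time are also not covered.

## References

[1] F. Koerts, M. Bürger, A. van der Schaft, C. De Persis, "Stability analysis of networked systems containing damped and undamped nodes", arXiv:1603.03477, 2016.

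[2] F. Koerts, M. Bürger, A. van der Schaft, C. De Persis, "Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems", SIAM J. Control Optim., vol. 55, 2017; arXiv:1709.02629.

[3] S. E. Tuna, "Synchronization of harmonic oscillators under restorative coupling with applications in electrical networks", arXiv:1507.08428.

[4] R. A. Smith, "Asymptotic stability of $x''+a(t)x'+x=0$", Quart. J. Math. Oxford, vol. 12, pp. 123–126, 1961.

[5] L. Hatvani, T. Krisztin, V. Totik, "A necessary and sufficient condition for the asymptotic stability of the damped oscillator", J. Differential Equations, vol. 119, pp. 209–223, 1995.

[6] L. Hatvani, "Integral conditions on the asymptotic stability for the damped linear oscillator with small damping", Proc. Amer. Math. Soc., vol. 124, pp. 415–422, 1996.

[7] J. Sugie, "Asymptotic stability of coupled oscillators with time-dependent damping", Qual. Theory Dyn. Syst., vol. 15, pp. 553–573, 2016.

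[8] A. Chaillet, Y. Chitour, A. Loría, M. Sigalotti, "Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases", Math. Control Signals Systems, vol. 20, pp. 135–156, 2008.

[9] F. Hante, M. Sigalotti, M. Tucsnak, "On conditions for asymptotic stability of dissipative infinite-dimensional systems with intermittent damping", J. Differential Equations, vol. 252, 2012; arXiv:1108.4327.

[10] J. M. Hendrickx, J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems", IEEE Trans. Automatic Control, vol. 58, pp. 214–218, 2013.

[11] M. Kac, "A stochastic model related to the telegrapher's equation", Rocky Mountain J. Math., vol. 4, pp. 497–509, 1974.

[12] I. Amemiya, T. Ando, "Convergence of random products of contractions in Hilbert space", Acta Sci. Math. (Szeged), vol. 26, pp. 239–244, 1965.

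[13] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type", St. Petersburg Math. J., vol. 5, pp. 663–717, 1994.

[14] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, 2003.
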